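# How Much Can a Bregman Majorant Be Tightened? Sharp Thresholds for Variable Bregman Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Bregman Majorization-Minimization (VBMM) algorithm replaces the fixed majorant of the Bregman Proximal Gradient method by a tighter one, adapted to the current iterate. We show that tightening can destroy convergence, and we determine how much of it is safe. For Burg's entropy on the orthant of $\mathbb R^d$, $d\ge7$, the divergence may be lowered by a fraction $1/d$. Up to this value, every bounded VBMM sequence minimizes the convex objective, at an asymptotic rate $O(d/\ell)$ after $\ell$ iterations, even if it approaches the boundary. Beyond it, VBMM can converge to a non-optimal vertex of a linear program. When curvatures are compared, the exact threshold is $2/(\sqrt d+1)$ for $d\ge14$. For coordinatewise weights and linear programs, it is asymptotic to $(128/d)^{1/4}$. For Shannon's entropy, and for every other steep power kernel, the threshold is zero as soon as $d\ge5$.

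**Keywords.** Majorization-minimization, variable Bregman divergence, Burg's entropy, potential function, linear programming.

## 1. Introduction

We consider the convex problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\;F(x)=f(x)+g(x),\tag{1.1}$$
where $f$ is differentiable on $\mathcal D=(0,+\infty)^d$ and $g$ is a possibly nonsmooth function whose domain lies in $\overline{\mathcal D}$.

For a differentiable function $h$, write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. If $D_f\le D_h$, the *Bregman Proximal Gradient* (BPG) method with kernel $h$ is a majorization-minimization scheme, and its iterates satisfy [2, 9]
$$(\forall z\in\mathcal D)(\forall \ell\ge1)\quad F(x^{(\ell)})\le F(z)+D_h(z,x^{(0)})/\ell .\tag{1.2}$$
In particular, $F(x^{(\ell)})\to\inf F$, whether or not the iterates approach the boundary of $\mathcal D$.

Martin, Pesquet, Steidl and Ben Ayed [10] introduced the VBMM algorithm, in which the kernel $h_y$ depends on the current iterate $y$. The motivation is that a majorant lying closer to $f$ should give a faster descent. Their convergence result assumes that the iterates stay in a compact subset of $\mathcal D$, which (1.2) does not require. This raises the following question. Suppose that each variable majorant is tighter than the fixed one, but only slightly:
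$$\theta D_h(\cdot,y)\le D_{h_y}(\cdot,y)\le D_h(\cdot,y),\qquad\text{with }\theta<1\text{ close to }1.$$
Does VBMM still solve every problem that BPG solves?

The answer depends on the kernel. For Shannon's entropy it is negative for every $\theta<1$, already on linear programs in $\mathbb R^5$. The same holds for every kernel $\sum_i\nu(x_i)$ with $\nu''(t)=t^{-p}$, $p\ge1$, with one exception. The exception is Burg's entropy ($p=2$), which is the singular part of the majorants built in [10]. For it, we obtain the following thresholds.

| Comparison of $h_y$ with $h$ | Problems | Critical value of $1-\theta$ | Propositions |
|---|---|---|---|
| Values of the divergences | convex | $1/d$, for $d\ge7$ | 3.1, 4.1 |
| Curvatures | convex | $2/(\sqrt d+1)$, for $d\ge14$ | 3.1, 4.1 |
| Coordinatewise weights | linear | $(1+o(1))(128/d)^{1/4}$ | 5.1, 5.2 |

In the first two rows, bounded sequences are still minimizing at the critical value itself.

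Earlier analyses of variable Bregman methods avoid this phenomenon by assumption. In [3, 13], successive divergences must be monotone up to summable errors. Adly et al. [1] treat nonconvex problems under the Kurdyka–Łojasiewicz property, with $\operatorname{dom}g$ inside the open domain of the kernels. Mukkamala and Ochs [12] allow singular kernels, including Burg entropies with bounded variable weights, but assume that all cluster points lie in the open domain. Our positive results use none of these conditions. For a fixed kernel, Chen, Li and So [4] showed that non-optimal boundary points can trap the iterates for an arbitrarily long finite time. Rates for a fixed logarithmic barrier with boundary solutions are given in [5]. Schlisselberg et al. [14] found that barriers are more robust than Shannon's entropy in a different setting, namely online mirror descent with additive errors.

Our method is indebted to the theory of affine scaling. The idea of contradicting non-optimality through a local potential of Karmarkar type goes back to Tsuchiya [16], and an inequality in Section 5 is adapted from Tseng and Luo [15]. Failure of affine scaling caused by long steps was shown by Mascarenhas [11]. In our examples the steps are short, and the failure comes from the variation of the kernel.

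Section 2 states the assumptions and defines the three comparisons. Section 3 contains the convergence analysis, and Section 4 shows that it is sharp. Section 5 applies these tools to separable kernels and linear programming.

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$, $\mathbf e_d=(0,\dots,0,1)$, and $\iota_S$ is the indicator function of $S$. Products and quotients of vectors are componentwise.

## 2. Problem and algorithm

**Assumption 2.1.**

1. The functions $f$ and $g$ are proper, lower semicontinuous and convex, and $f$ is differentiable on $\mathcal D$. The set $\operatorname{dom}g$ is contained in $\overline{\mathcal D}$ and meets $\mathcal D$.
2. For every $y\in\mathcal D$, the function $h_y$ is strictly convex and differentiable on $\mathcal D$, and $D_f(\cdot,y)\le D_{h_y}(\cdot,y)$ on $\mathcal D$.

A *VBMM sequence* is a sequence in $\mathcal D$ such that
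$$x^{(\ell+1)}=\underset{x\in\mathcal D}{\arg\min}\;\;g(x)+\langle\nabla f(x^{(\ell)}),x\rangle+D_{h_{x^{(\ell)}}}(x,x^{(\ell)}).\tag{2.1}$$
Equivalently, writing $x=x^{(\ell)}$ and $x^+=x^{(\ell+1)}$, there exists $\xi^{(\ell+1)}\in\partial g(x^+)$ with
$$\nabla f(x)+\xi^{(\ell+1)}=\nabla h_x(x)-\nabla h_x(x^+).\tag{2.2}$$

The reference kernel is $h(x)=\sum_i\nu(x_i)$, where $\nu''(t)=t^{-p}$ and $p\ge1$. The case $p=1$ is Shannon's entropy, and $p=2$ is Burg's entropy $h(x)=-\sum_i\ln x_i$.

**Definition 2.1 (Tightened families).** For $\theta\in(0,1)$, we consider the following properties, required for every $y\in\mathcal D$.

- $(\mathrm M_\theta)$: $\theta D_h(\cdot,y)\le D_{h_y}(\cdot,y)\le D_h(\cdot,y)$ on $\mathcal D$.
- $(\mathrm C_\theta)$: $h-h_y$ and $h_y-\theta h$ are convex on $\mathcal D$.
- $(\mathrm S_\theta)$: $h_y(x)=\sum_ia_i(y)\nu(x_i)$, with $a_i(y)\in[\theta,1]$.

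Clearly $(\mathrm S_\theta)\Rightarrow(\mathrm C_\theta)\Rightarrow(\mathrm M_\theta)$. Each property implies $D_f\le D_h$, so that BPG with kernel $h$ satisfies (1.2). Property $(\mathrm S_\theta)$ describes the separable majorants of [10, Example 2.1] without their quadratic part.

**Remark 2.1.** Let $h$ be Burg's entropy, let $(\mathrm M_\theta)$ hold, and let $F$ be coercive. The function minimized in (2.1) is then coercive and tends to $+\infty$ at the boundary of $\mathcal D$. Hence the sequence exists, and it is bounded because it remains in a sublevel set of $F$.

**Remark 2.2.** Only the variation of the singular part is at issue. Suppose that $h_y(x)=-\sum_i\ln x_i+\frac12\sum_ib_i(y)x_i^2$ with $b_i(y)\in[0,B]$, as for the Dirichlet majorants of [10] up to scaling. The three points identity gives, as in [10, Lemma 3.2],
$$(\forall z\in\mathcal D)\quad F(x^+)\le F(z)+D_h(z,x)-D_h(z,x^+)+B\|x-x^+\|\,\|x-z\|.$$
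For a bounded sequence, the choice $z=x$ shows that $x-x^+\to0$. Averaging over $\ell$ then gives $F(x^{(\ell)})\to\inf F$, whatever the value of $B$.

## 3. Convergence analysis

The main result of this section is Proposition 3.1. Throughout the section, $h$ is Burg's entropy, Assumption 2.1 holds, $(\mathrm M_\theta)$ holds for some $\theta\in(0,1)$, and $(x^{(\ell)})$ is a bounded VBMM sequence. Asymptotic notation refers to $\ell\to+\infty$, with constants that may depend on the sequence.

We work in coordinates scaled by the current iterate. For $\ell\ge1$, set
$$s_\ell=\frac{x-x^+}{x},\qquad v_\ell=x\big(\nabla f(x)+\xi^{(\ell+1)}\big),\qquad u_\ell=x\big(\nabla f(x)+\xi^{(\ell)}\big),$$
$$\Delta_f=x\big(\nabla f(x^+)-\nabla f(x)\big),\qquad\Delta_g=x\big(\xi^{(\ell+1)}-\xi^{(\ell)}\big).$$
The index $\ell$ is omitted when no confusion can arise. Note that
$$u_\ell=v-\Delta_g,\qquad u_{\ell+1}=(\mathbf 1-s)(v+\Delta_f).\tag{3.1}$$

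For $t\in(-\infty,1)^d$, let
$$\omega(t)=D_h(x(\mathbf 1-t),x)=-\sum_i\big(t_i+\ln(1-t_i)\big),\qquad q(t)=D_{h_x}(x(\mathbf 1-t),x).$$
Then $\theta\omega\le q\le\omega$, and (2.2) reads $\nabla q(s)=v$. The conjugate of $\omega$ is $\omega^*(t)=\omega(-t)$. Both $\omega$ and $\omega^*$, extended by $+\infty$, equal $\frac12\|t\|^2+O(\|t\|^3)$ near $0$ and dominate a positive multiple of $\min(\|t\|,\|t\|^2)$.

**Lemma 3.1.** *The sequence $(F(x^{(\ell)}))$ decreases to a finite limit $F_\infty$. Setting $\delta_\ell=F(x^{(\ell)})-F_\infty$, the following hold.*

1. *For every $z\in\operatorname{dom}F$, $\;F(x^+)-F(z)\le\langle v,\mathbf 1-z/x\rangle-\omega^*(v)$.*
2. *$\delta_\ell-\delta_{\ell+1}\ge\omega^*(v)$, $\;\sum_\ell\|v_\ell\|^2<+\infty$, and $\|s\|+\|\Delta_f\|+\|u_{\ell+1}\|=O(\|v\|)$.*
3. *$\langle\Delta_g,s\rangle\le0$ and $\langle\Delta_f,s\rangle+\|\Delta_f\|^2\le O(\|v\|^3)$. Moreover,*
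$$\delta_\ell-\delta_{\ell+1}\ge\langle v+\Delta_f,s\rangle+\tfrac12\|\Delta_f\|^2-O(\|v\|^3).\tag{3.2}$$

*Proof.* Fenchel's equality gives
$$\langle v,s\rangle=q(s)+q^*(v)\ge\theta\omega(s)+\omega^*(v).\tag{3.3}$$
By majorization and convexity,
$$\begin{aligned}F(x^+)&\le f(x)+\langle\nabla f(x),x^+-x\rangle+q(s)+g(x^+),\\ F(z)&\ge f(x)+\langle\nabla f(x),z-x\rangle+g(x^+)+\langle\xi^{(\ell+1)},z-x^+\rangle.\end{aligned}$$
Subtracting yields $F(x^+)-F(z)\le\langle v,\mathbf 1-z/x\rangle-q^*(v)$, which proves the first item since $q^*\ge\omega^*$.

The choice $z=x$ gives $F(x)-F(x^+)\ge\omega^*(v)$. As $F$ is bounded below on bounded sets, $F_\infty$ is finite and $\sum_\ell\|v_\ell\|^2<+\infty$. By (3.3), $\theta\omega(s)\le\|v\|\|s\|$, whence $\|s\|=O(\|v\|)$.

We next use the cocoercivity argument for relatively smooth functions (see [6]). For $z=x(\mathbf 1-t)\in\mathcal D$,
$$0\le D_f(z,x^+)=D_f(z,x)+D_f(x,x^+)+\langle\Delta_f,t\rangle\le\omega(t)+D_f(x,x^+)+\langle\Delta_f,t\rangle.$$
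Optimizing over $t$, and then exchanging the roles of $x$ and $x^+$, we get
$$D_f(x,x^+)\ge\omega^*(-\Delta_f),\qquad D_f(x^+,x)\ge\omega^*\big((\mathbf 1-s)\Delta_f\big).$$
Since $D_f(x,x^+)\le D_h(x,x^+)=O(\|s\|^2)$, we have $\|\Delta_f\|=O(\|v\|)$. Together with (3.1), this proves the second item.

Both divergences above are therefore at least $\frac12\|\Delta_f\|^2-O(\|v\|^3)$, and their sum is $-\langle\Delta_f,s\rangle$. Monotonicity of $\partial g$ gives $\langle\Delta_g,s\rangle\le0$. Finally, the subgradient inequality for $g$ at $x^+$ gives $F(x)-F(x^+)\ge D_f(x,x^+)+\langle v+\Delta_f,s\rangle$, which yields (3.2). ∎

The next lemma describes a sequence that fails to minimize $F$. Its last item is the source of the dimension in our thresholds.

**Lemma 3.2.** *Suppose that $F(z)=F_\infty-2\gamma$ for some $z$ and some $\gamma>0$. Then $z\ne0$. Define*
$$V_\ell=\sum_i\frac{z_i}{x_i^{(\ell)}},\qquad\pi_\ell=\frac{z}{V_\ell\,x^{(\ell)}},$$
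*so that $\pi_\ell$ is a probability vector. Then $V_\ell\to+\infty$, and there exists $\kappa>0$ such that, for all large $\ell$,*

1. *$\langle\pi_\ell,v_\ell\rangle\le-\gamma/V_\ell$;*
2. *$\ln(V_{\ell+1}/V_\ell)=\langle\pi_\ell,s_\ell\rangle+O(\|v_\ell\|^2)$ and $\|\pi_{\ell+1}-\pi_\ell\|=O(\|v_\ell\|)$;*
3. *$\delta_\ell V_\ell\ge\kappa$;*
4. *$\delta_{\ell+1}\le\sqrt{d-1}\,\|v_\ell\|$.*

*Proof.* By Lemma 3.1, $2\gamma\le\langle v,\mathbf 1\rangle-\langle v,z/x\rangle$ and $v\to0$. This gives $z\ne0$ and the first item. As $\|\pi\|\le1$, it follows that $1/V_\ell\le\|v_\ell\|/\gamma\to0$. The second item follows from $x^+=x(\mathbf 1-s)$. Consequently,
$$\Big|\frac1{V_\ell}-\frac1{V_{\ell+1}}\Big|=O\Big(\frac{\|v\|}{V_\ell}\Big)=O(\|v\|^2)=O(\delta_\ell-\delta_{\ell+1}).$$
Summing from $\ell$ to infinity proves the third item.

Suppose that the last item fails along a subsequence. We may assume that, along it, $x\to\bar x$, $v/\|v\|\to\bar v$ and $\pi\to\bar\pi$. By lower semicontinuity, $F(\bar x)\le F_\infty$, so Lemma 3.1 gives
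$$\delta_{\ell+1}\le\langle v,\mathbf 1-\bar x/x\rangle.\tag{3.4}$$
If $\bar x=0$, the right-hand side is $\sum_iv_i$. This is at most $\sqrt{d-1}\|v\|$, because $v$ has a negative entry, and we have a contradiction.

If $\bar x\ne0$, the set $N=\{i:\bar x_i=0\}$ has at most $d-1$ elements. The vector $\bar\pi$ is supported in $N$, since $V_\ell\to+\infty$. As $\langle\bar\pi,\bar v\rangle\le0$, some $\bar v_i$ with $i\in N$ is nonpositive. The right-hand side of (3.4), divided by $\|v\|$, thus tends to $\sum_{i\in N}\bar v_i\le\sqrt{d-2}$. This is again a contradiction. ∎

We now restrict the amount of tightening.

**Assumption 3.1.** One of the following holds.

- (a) The family satisfies $(\mathrm M_\theta)$ with $\theta=1-1/n$, where $n=\max(d,7)$. We then set $\mu=1$.
- (b) The family satisfies $(\mathrm C_\theta)$ with $\theta=\frac{\sqrt n-1}{\sqrt n+1}$, where $n=\max(d,14)$. We then set $\mu=\frac{1+\theta}2=\frac{\sqrt n}{\sqrt n+1}$.

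Larger values of $\theta$ are covered, since the properties weaken as $\theta$ decreases. We write $\lambda=n-1$. In both cases,
$$1-\frac{2}{3\mu}\ge\frac2\lambda.\tag{3.5}$$
Indeed, (3.5) reads $\frac13\ge\frac2{n-1}$ in case (a), and $\frac13-\frac2{3\sqrt n}\ge\frac2{n-1}$ in case (b).

The usual sufficient decrease inequality loses a factor two, which is too much for a sharp threshold. We recover this factor by adding $\|u_\ell\|^2$ to the objective gap.

**Lemma 3.3.** *Under Assumption 3.1, let*
$$E_\ell=\mu\delta_\ell+\|u_\ell\|^2,\qquad\Delta=\Delta_f+\Delta_g,\qquad\tilde r=\mu s-v+\tfrac2\lambda\Delta.$$
*Then, for all large $\ell$,*
$$E_\ell-E_{\ell+1}\ge\big(1-O(\|v\|)\big)\sqrt\lambda\,\|v\|\,\|\tilde r\|.$$

*Proof.* Set $r=\mu s-v$. We first show that
$$\|r\|^2\le\tfrac1n\|\mu s\|^2+O(\|v\|^3).\tag{3.6}$$
In case (a), (3.3) gives $2\langle v,s\rangle\ge\theta\|s\|^2+\|v\|^2-O(\|v\|^3)$, which is (3.6).

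In case (b), let $\tilde q=q-\mu\omega$. The two functions $\frac{1-\theta}2\omega\pm\tilde q$ are convex. On the ball of radius $2\|s\|$, the functions $\frac L2\|\cdot\|^2\pm\tilde q$ are therefore convex for some $L=\frac{1-\theta}2(1+O(\|s\|))$, so that $\nabla\tilde q$ is $L$-Lipschitz there. Now $\nabla\tilde q(0)=0$, $\nabla\tilde q(s)=-r+O(\|s\|^2)$ and $\frac{1-\theta}2=\mu/\sqrt n$. This proves (3.6).

Since $\mu s=v+r$, inequality (3.6) can be rewritten as
$$\langle v,v+r\rangle\ge\tfrac12\|v\|^2+\tfrac\lambda2\|r\|^2-O(\|v\|^3).\tag{3.7}$$
Add $2\langle\Delta_g,s\rangle$ and $\langle\Delta_f,s\rangle+\|\Delta_f\|^2$ to the right-hand side of (3.2), as Lemma 3.1 allows, and multiply by $\mu$. This gives
$$\mu(\delta_\ell-\delta_{\ell+1})\ge\langle v+2\Delta,v+r\rangle+\tfrac{3\mu}2\|\Delta_f\|^2-O(\|v\|^3).$$
On the other hand, by (3.1),
$$\|u_\ell\|^2-\|u_{\ell+1}\|^2=-2\langle v,\Delta\rangle+\|\Delta_g\|^2-\|\Delta_f\|^2+O(\|v\|^3).$$
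By the Cauchy–Schwarz inequality and (3.5),
$$\|\Delta_g\|^2+\big(\tfrac{3\mu}2-1\big)\|\Delta_f\|^2\ge\big(1-\tfrac2{3\mu}\big)\|\Delta\|^2\ge\tfrac2\lambda\|\Delta\|^2.$$
Combining the last three displays with (3.7), we obtain
$$\begin{aligned}E_\ell-E_{\ell+1}&\ge\tfrac12\|v\|^2+\tfrac\lambda2\|r\|^2+2\langle\Delta,r\rangle+\tfrac2\lambda\|\Delta\|^2-O(\|v\|^3)\\&=\tfrac12\big(1-O(\|v\|)\big)\|v\|^2+\tfrac\lambda2\|\tilde r\|^2.\end{aligned}$$
The inequality of arithmetic and geometric means concludes the proof. ∎

**Proposition 3.1.** *Let $h$ be Burg's entropy, and suppose that Assumptions 2.1 and 3.1 hold. Then every bounded VBMM sequence has the following properties.*

1. *$F(x^{(\ell)})\to\min F$, and every cluster point is a minimizer of $F$.*
2. *$\limsup_{\ell\to+\infty}\,\ell\,\big(F(x^{(\ell)})-\min F\big)\le2d$.*

*Proof.* 1. Suppose that $F_\infty>\inf F$, and use the notation of Lemma 3.2. Let $\varepsilon_\ell$ denote any term of order $\|v_\ell\|^2+\|v_{\ell-1}\|^2$. Such terms are summable. By (3.1) and Lemma 3.1, $\|\tilde r\|=O(\|v_\ell\|+\|v_{\ell-1}\|)$.

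Lemma 3.2 gives $0<E_{\ell+1}\le\mu\sqrt\lambda\|v\|\,(1+O(\|v\|))$. It then follows from Lemma 3.3 that
$$\mu\ln(E_\ell/E_{\ell+1})\ge\|\tilde r\|-\varepsilon_\ell.\tag{3.8}$$
Next, (3.1) gives $\Delta=u_{\ell+1}-u_\ell+O(\|v\|^2)$. Writing $\mu s=v+\tilde r-\frac2\lambda\Delta$ and using the first two items of Lemma 3.2, we get
$$\mu\ln\frac{V_{\ell+1}}{V_\ell}\le-\frac\gamma{V_\ell}+\|\tilde r\|-\frac2\lambda\Big(\langle\pi_{\ell+1},u_{\ell+1}\rangle-\langle\pi_\ell,u_\ell\rangle\Big)+\varepsilon_\ell.\tag{3.9}$$
Hence the potential $P_\ell=\mu\ln(E_\ell V_\ell)+\frac2\lambda\langle\pi_\ell,u_\ell\rangle$ satisfies
$$P_{\ell+1}\le P_\ell-\gamma/V_\ell+\varepsilon_\ell.$$
It is bounded below, because $\delta_\ell V_\ell\ge\kappa$ and $u_\ell\to0$. Therefore $(P_\ell)$ is bounded and $\sum_\ell1/V_\ell<+\infty$. Boundedness gives $\delta_\ell=O(1/V_\ell)$, so that $\sum_\ell\delta_\ell<+\infty$.

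Finally, choose $C$ such that $\ln(V_{\ell+1}/V_\ell)\le C\|v\|$ for large $\ell$. By Lemma 3.1, for large $\ell$,
$$\ln\frac{\delta_\ell}{\delta_{\ell+1}}\ge\frac{\delta_\ell-\delta_{\ell+1}}{\delta_\ell}\ge\frac{\|v\|^2}{4\delta_\ell}\ge2C\|v\|-4C^2\delta_\ell.$$
Thus $\delta_\ell V_\ell^2$ is bounded. This contradicts $\delta_\ell V_\ell\ge\kappa$ and $V_\ell\to+\infty$. We conclude that $F_\infty=\inf F$, and cluster points are minimizers by lower semicontinuity.

2\. Inequality (3.4) holds for every cluster point $\bar x$. Along a subsequence converging to $\bar x$, the vector $\mathbf 1-\bar x/x$ tends to a vector with entries in $\{0,1\}$. By compactness, $\delta_{\ell+1}\le(\sqrt d+o(1))\|v_\ell\|$ along the whole sequence. Lemma 3.1 then gives
$$\delta_\ell\ge\delta_{\ell+1}+\frac{\delta_{\ell+1}^2}{2d+o(1)}.$$
Unless $\delta_\ell$ eventually vanishes, this implies $1/\delta_{\ell+1}-1/\delta_\ell\ge1/(2d+o(1))$, and the claim follows. ∎

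**Remark 3.1.** If $f$ is affine, one may take $n=d$ in Assumption 3.1 for every $d\ge2$. Indeed, $\Delta_f=0$ in this case. Inequalities (3.2) and (3.7) then give Lemma 3.3 with $E_\ell=\mu\delta_\ell$ and $\tilde r=r$, without using (3.5). The proof of Proposition 3.1 applies after deleting the terms in $u$ and $\Delta$.

**Remark 3.2.** The order $d/\ell$ cannot be improved. For $f(x)=\sum_ix_i$, $g=\iota_{\overline{\mathcal D}}$ and $h_y=h$, one has $\ell F(x^{(\ell)})\to d$.

## 4. Sharpness of the thresholds

Both thresholds of Section 3 are already reached by a linear function on a cube.

**Proposition 4.1.** *Let $h$ be Burg's entropy and $g=\iota_{[0,1]^d}$. Suppose that $\theta<1-1/d$ (respectively, $\theta<\frac{\sqrt d-1}{\sqrt d+1}$). Then there exist a vector $c$ with $c_d<0$, an integer $k_0$, and a family satisfying $(\mathrm M_\theta)$ (respectively, $(\mathrm C_\theta)$) such that*
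$$x^{(\ell)}=\mathbf 1/(k_0+\ell)$$
*is a VBMM sequence for $f=\langle c,\cdot\rangle$. Its limit $0$ is not a minimizer of $F$.*

*Proof.* At the points $y=\mathbf 1/k$ with $k\ge k_0$, we take $h_y(x)=q_k(\mathbf 1-kx)$, where $q_k$ is constructed below and vanishes at $0$ together with its gradient. At all other points, we take $h_y=h$. Majorization is automatic, since $f$ is linear. By (2.2), it suffices to ensure that
$$\nabla q_k(s_k)=c/k,\qquad\text{where }s_k=\mathbf 1/(k+1).$$
Note that $\nabla\omega(s_k)=\mathbf 1/k$. The last assertion follows from $F(\mathbf e_d)=c_d<0=F(0)$.

***Property $(\mathrm M_\theta)$.*** Choose $\epsilon\in(0,1/2)$ such that $d-1-4\epsilon-4\epsilon^2>\theta d$, and let $\hat c=(1,\dots,1,-2\epsilon)$. The affine function
$$T_k(t)=\langle\hat c/k,t\rangle-\omega^*(\hat c/k)$$
is a minorant of $\omega$. As $k\to+\infty$,
$$2k^2T_k(s_k)\to d-1-4\epsilon-4\epsilon^2,\qquad2k^2\omega(s_k)\to d.$$
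Hence $m_k=T_k(s_k)-\theta\omega(s_k)>0$ for large $k$. Let $\chi_k$ be a smooth convex function that vanishes on $(-\infty,0]$ and has slope $1$ on $[m_k,+\infty)$. Set
$$q_k=\epsilon\,\omega+(1-\epsilon)\big[\theta\omega+\chi_k(T_k-\theta\omega)\big].$$
The map $(\alpha,\beta)\mapsto\alpha+\chi_k(\beta-\alpha)$ is convex, is nondecreasing in $\alpha$, and takes values between $\alpha$ and $\max(\alpha,\beta)$. It follows that $q_k$ is strictly convex and that $\theta\omega\le q_k\le\omega$. Moreover, $\nabla q_k(s_k)=c/k$ with $c=\epsilon\mathbf 1+(1-\epsilon)\hat c$, and $c_d=-\epsilon(1-2\epsilon)<0$.

***Property $(\mathrm C_\theta)$.*** Let $\mu=(1+\theta)/2$. The assumption on $\theta$ allows us to choose $\beta$ with $\mu/\sqrt d<\beta<(1-\theta)/2$. Let $R$ be the orthogonal reflection that maps $\mathbf 1$ to $-\sqrt d\,\mathbf e_d$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,+\infty)$. For $T>0$, set
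$$q_k(t)=\mu\,\omega(t)+\frac{k+1}{k}\,\frac\beta2\,\chi\Big(\frac{\ln\|t\|}T\Big)\langle t,Rt\rangle,$$
where the second term is $0$ at $t=0$. The Hessian of this term has norm at most $\frac{k+1}k(\beta+O(1/T))$. It vanishes outside the ball $\|t\|\le\exp(-T)$, on which $\nabla^2\omega\succeq(1+\exp(-T))^{-2}I$.

Choosing first $T$ and then $k_0$ large, we obtain $\theta\nabla^2\omega\preceq\nabla^2q_k\preceq\nabla^2\omega$ and $\|s_k\|<\exp(-2T)$ for all $k\ge k_0$. Then $\nabla q_k(s_k)=c/k$ with $c=\mu\mathbf 1-\beta\sqrt d\,\mathbf e_d$, and $c_d<0$. ∎

**Remark 4.1.** Keeping $\operatorname{dom}g$ away from the boundary, as in [1, 10], turns this failure into a slowdown. Replace the cube by $[\varepsilon,1]^d$ with $\varepsilon$ small. The VBMM iterates are unchanged, and $F$ remains positive, for about $1/\varepsilon$ iterations. By (1.2), BPG reaches a fixed negative value after a number of iterations that does not depend on $\varepsilon$.

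## 5. Application to separable majorants in linear programming

The kernels of Section 4 are not separable. We now turn to property $(\mathrm S_\theta)$, which corresponds to the form of majorant used in practice [1, 10, 12]. We consider linear programs in standard form:
$$f=\langle c,\cdot\rangle,\qquad g=\iota_{\mathcal A\cap\overline{\mathcal D}},\qquad\inf F>-\infty,\tag{5.1}$$
where $\mathcal A$ is an affine subspace that meets $\mathcal D$. We set $\mu=(1+\theta)/2$.

### 5.1. Convergence for weighted Burg entropies

**Proposition 5.1.** *Let $h$ be Burg's entropy, let $(\mathrm S_\theta)$ hold, and set $\eta=\frac{1-\theta}{2\theta}$. If*
$$(d-2)\,\eta^4<8(1-\eta^2),$$
*then every VBMM sequence for (5.1) converges to a minimizer of $F$.*

*Proof.* ***Convergence of the iterates.*** We adapt an argument from [15]. Let $\mathcal L$ be the direction space of $\mathcal A$, and let $\ell\ge1$. By (2.2), $v=as/(\mathbf 1-s)$, where $a=(a_i(x))_i$, and $v/x-c$ is orthogonal to $\mathcal L$. In particular, $v/x$ has the same sign pattern as $x-x^+\in\mathcal L$.

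Consider the closed cone of all $t\in\mathcal L$ such that each $t_i$ is zero or has the sign of $x_i-x_i^+$. For nonzero $t$ in this cone, $\langle c,t\rangle=\langle v/x,t\rangle>0$. Since there are finitely many sign patterns, compactness gives a constant $C$ such that
$$\|x-x^+\|\le C\big(F(x)-F(x^+)\big).$$
Thus $x^{(\ell)}$ converges to a point $\bar x$, with $\|x^{(\ell)}-\bar x\|\le C\delta_\ell$, and Lemmas 3.1 and 3.2 apply.

***A potential.*** Suppose that $\bar x$ is not optimal, and let $N=\{i:\bar x_i=0\}$. We have $\delta_\ell=\langle v,\mathbf 1-\bar x/x\rangle=\sum_{i\in N}v_i+O(\delta_\ell\|v\|)$. Hence $\delta_\ell=O(\|v\|)$ and
$$\delta_\ell=\sum_{i\in N}v_i+O(\|v\|^2).\tag{5.2}$$
Let $\rho_\ell=\ln(\delta_\ell/\delta_{\ell+1})$. Since $\delta_\ell-\delta_{\ell+1}=\langle v,s\rangle$,
$$\rho_\ell\,\delta_\ell\ge\langle v,s\rangle\ge\omega^*(v).\tag{5.3}$$
It follows that $\|v\|=O(\rho_\ell)$. Moreover, $\sum_\ell\rho_\ell=+\infty$.

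The assumption forces $\eta<1$, so $K=\theta(4/\eta^2-2)$ is positive. Define
$$\Pi_\ell=\mu\sum_{i\in N}\ln\frac{\delta_\ell}{x_i^{(\ell)}}+K\ln(\delta_\ell V_\ell).$$
This sequence is bounded below, because $x^{(\ell)}_i\le C\delta_\ell$ for $i\in N$ and $\delta_\ell V_\ell\ge\kappa$. We obtain a contradiction by showing that $\limsup_\ell(\Pi_{\ell+1}-\Pi_\ell)/\rho_\ell<0$.

***Decrease of the potential.*** Take any subsequence along which the bounded sequence $(s/\rho_\ell,a,\pi)$ converges, and call its limit $(\bar s,\bar a,\bar\pi)$. Along it, $(\Pi_{\ell+1}-\Pi_\ell)/\rho_\ell$ tends to
$$J=\mu\sum_{i\in N}(\bar s_i-1)+K\big(\langle\bar\pi,\bar s\rangle-1\big).$$
The vector $\bar\pi$ is supported in $N$. By (5.2), (5.3) and Lemma 3.2,
$$\sum_{i\in N}\bar a_i\bar s_i(\bar s_i-1)\le0,\qquad\sum_{i\in N}\bar\pi_i\bar a_i\bar s_i\le0.\tag{5.4}$$
Set $t_i=\bar s_i-1$ for $i\in N$ and $t_i=0$ otherwise. Let $\zeta$ be the mean of the two largest among $|t_1|,\dots,|t_d|$. Since $|\mu-\bar a_i|\le\theta\eta$, the first inequality in (5.4) gives
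$$\mu\sum_it_i\le\sum_it_i(\mu-\bar a_i-\bar a_it_i)\le\theta\sum_i\big(\eta|t_i|-t_i^2\big)\le\theta\Big[\frac{(d-2)\eta^2}4+2(\eta\zeta-\zeta^2)\Big].$$

We claim that $\langle\bar\pi,\bar s\rangle\le\eta\zeta$. Let $A$ and $B$ be the means, under $\bar\pi$, of the positive and negative parts of $\bar s$. We may assume that $A>B$. The second inequality in (5.4) gives $\theta A\le B$, so that
$$A-B\le2\eta B\le2\eta\sqrt{AB}.$$
If $\varpi$ is the $\bar\pi$-mass of $\{i:\bar s_i>0\}$, then $A\le\varpi\max_N\bar s$ and $B\le-(1-\varpi)\min_N\bar s$. Hence $\sqrt{AB}\le\frac14(\max_N\bar s-\min_N\bar s)\le\zeta/2$, which proves the claim.

Combining these bounds, we find
$$\frac J\theta\le\frac{(d-2)\eta^2}4+2-\frac2{\eta^2}-2\Big(\zeta-\frac1\eta\Big)^2\le\frac{(d-2)\eta^4-8(1-\eta^2)}{4\eta^2}<0.$$
This bound does not depend on the subsequence, so $\Pi_\ell\to-\infty$, a contradiction. ∎

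### 5.2. Failure caused by alternating weights

In the next example, two coordinates have negative cost. The constraint makes them oscillate, and the weights make each downward move longer than each upward move. As a result, both tend to zero.

**Proposition 5.2.** *Let $p\ge1$, $\theta\in(0,1)$ and $\eta_0=\frac{1-\theta}{1+\theta}$. Suppose that one of the following holds:*

1. *$p\ne2$ and $d\ge5$;*
2. *$p=2$ and $(d-4)\,\eta_0^4>8(1-\eta_0^2)$.*

*Then there exist a problem (5.1) with $\mathcal A=\{x:\langle\mathbf 1,x\rangle=1,\ \langle w,x\rangle=0\}$ for some $w$, and a family satisfying $(\mathrm S_\theta)$ with weights continuous on $\mathcal D$, for which a VBMM sequence converges to a point that is not a minimizer.*

*Proof.* ***Parameters.*** Let $m=\lfloor(d-3)/2\rfloor\ge1$. Choose $\epsilon\in(0,\eta_0)$, $\alpha_0>1/\epsilon$ and $\beta_0>0$ such that
$$\beta_0^{2-p}\alpha_0(\alpha_0-\epsilon)=m\epsilon^2/4.$$
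If $p\ne2$, fix $\epsilon$ and $\alpha_0$ arbitrarily and solve for $\beta_0$. If $p=2$, take $\beta_0=1$ and $\epsilon$ so close to $\eta_0$ that $m\epsilon^4>4(1-\epsilon^2)$, which is possible since $2m\ge d-4$. The equation then has a root $\alpha_0>1/\epsilon$.

For $1\le j\le m$, set $\alpha_j=\epsilon/2$ and $\beta_j=1$. Then
$$\sum_{j=0}^m\beta_j^{2-p}\alpha_j(\alpha_j-\epsilon)=0.\tag{5.5}$$

***The problem and the sequence.*** Index $2m+2$ of the coordinates by pairs $(j,\sigma)$, with $0\le j\le m$ and $\sigma=\pm1$. The one or two remaining coordinates are called slack coordinates. For a small $\tau>0$, let
$$c_{j,\sigma}=\tau\mu\beta_j^{1-p}(1-\epsilon\alpha_j),\qquad w_{j,\sigma}=\tau\mu\beta_j^{1-p}\sigma(\alpha_j-\epsilon),$$
and let $c$ and $w$ vanish on the slack coordinates.

Define $t_0=\tau$ and $\nu'(t_{\ell+1})=\nu'(t_\ell)-\tau$. Since $\nu'(0^+)=-\infty$, this sequence is well defined and decreases to $0$. Set
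$$x^{(\ell)}_{j,\sigma}=\beta_j\Big(t_\ell+\tfrac12(-1)^\ell\sigma\alpha_j\tau t_\ell^p\Big).$$
Give the slack coordinates the common value for which $\langle\mathbf 1,x^{(\ell)}\rangle=1$. For small $\tau$, all these points belong to $\mathcal D$, and (5.5) shows that they belong to $\mathcal A$. Their limit has cost $0$. On the other hand, the point with $x_{0,1}=x_{0,-1}=1/2$ and all other coordinates zero is feasible, and its cost is negative because $\epsilon\alpha_0>1$.

***The weights.*** In what follows, $O(\cdot)$ refers to $\tau\to0$ and is uniform in $\ell$. The mean value theorem gives $t_\ell-t_{\ell+1}=\tau t_\ell^p(1+O(\tau))$. Writing $\varsigma=(-1)^\ell\sigma$, we deduce that
$$x^{(\ell)}_{j,\sigma}-x^{(\ell+1)}_{j,\sigma}=\beta_j\tau t_\ell^p\big(1+\varsigma\alpha_j+O(\tau)\big).$$
Both terms on the left equal $\beta_jt_\ell(1+O(\tau))$, and therefore
$$\nu'(x^{(\ell)}_{j,\sigma})-\nu'(x^{(\ell+1)}_{j,\sigma})=\tau\beta_j^{1-p}\big(1+\varsigma\alpha_j+O(\tau)\big).\tag{5.6}$$
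On the slack coordinates, the corresponding difference is a number $\lambda_\ell=O(\tau^2)$. Define
$$a_i(x^{(\ell)})=\frac{c_i+(-1)^\ell w_i+\lambda_\ell}{\nu'(x_i^{(\ell)})-\nu'(x_i^{(\ell+1)})}.$$
This equals $1$ on the slack coordinates. For the others, observe that
$$c_{j,\sigma}+(-1)^\ell w_{j,\sigma}=\tau\mu\beta_j^{1-p}(1-\varsigma\epsilon)(1+\varsigma\alpha_j).$$
Since $\alpha_j\ne1$, comparison with (5.6) gives $a_{j,\sigma}(x^{(\ell)})=\mu(1-\varsigma\epsilon)+O(\tau)$. As $\mu(1\pm\epsilon)\in(\theta,1)$, all the weights lie in $[\theta,1]$ for small $\tau$.

By construction, (2.2) holds with $\xi^{(\ell+1)}=(-1)^\ell w+\lambda_\ell\mathbf 1$, which is normal to $\mathcal A$. Finally, the points $x^{(\ell)}$ are distinct and have no accumulation point in $\mathcal D$. By Tietze's theorem, the weights extend to continuous functions from $\mathcal D$ to $[\theta,1]$. ∎

Both $\eta$ and $\eta_0$ are asymptotic to $(1-\theta)/2$ as $\theta\to1$. Propositions 5.1 and 5.2 thus place the critical value of $1-\theta$ for Burg's entropy at $(2+o(1))(8/d)^{1/4}$, as announced. Since $(\mathrm S_\theta)$ is the strongest of the three properties, Proposition 5.2 also shows that, for $p\ne2$ and $d\ge5$, none of them guarantees convergence for any $\theta<1$.

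## 6. Conclusion

A tighter Bregman majorant does not automatically inherit the guarantees of the majorant it replaces. Among steep power kernels, only Burg's entropy tolerates a uniform amount of tightening in dimension at least five. We have determined this amount exactly for two natural orders between kernels, and asymptotically for separable weights in linear programming.

Several questions remain open. For separable weights and general convex objectives, our results only locate the threshold between the orders $d^{-1/2}$ and $d^{-1/4}$. When $f$ is not affine, the exact thresholds are not determined for $d\le6$ under $(\mathrm M_\theta)$, or for $d\le13$ under $(\mathrm C_\theta)$. Finally, the weights in Proposition 5.2 are chosen adversarially and have no limit at the boundary point reached. Our examples therefore do not decide the boundary behavior of the specific Poisson majorants of [1, 12].

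## References

[1] M. Adly, A. Chazottes, É. Chouzenoux, J.-C. Pesquet, and F. Sureau, "Variable Bregman majorization-minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging," arXiv:2604.12829, 2026.

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, pp. 330–348, 2017.

[3] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," *Set-Valued Var. Anal.*, vol. 29, pp. 583–603, 2021.

[4] H. Chen, J. Li, and A. M.-C. So, "Spurious stationarity and hardness results for Bregman proximal-type algorithms," arXiv:2404.08073, 2024.

[5] A. De Marchi, Y. Malitsky, and A. B. Taylor, "Mirror descent algorithms with logarithmic barriers," arXiv:2608.22834, 2026.

[6] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: sharp analysis and variance reduction," in *Proc. ICML*, 2021.

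[7] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, pp. 373–395, 1984.

[8] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[9] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, pp. 333–354, 2018.

[10] S. Martin, J.-C. Pesquet, G. Steidl, and I. Ben Ayed, "Variable Bregman majorization-minimization algorithm and its application to Dirichlet maximum likelihood estimation," arXiv:2501.07306, 2025.

[11] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM J. Optim.*, vol. 7, pp. 34–46, 1997.

[12] M. C. Mukkamala and P. Ochs, "Variable Bregman proximal gradient algorithms and applications," arXiv:2612.40860.

[13] Q. V. Nguyen, "Forward-backward splitting with Bregman distances," *Vietnam J. Math.*, vol. 45, pp. 519–539, 2017.

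[14] O. Schlisselberg, U. Sherman, T. Koren, and Y. Mansour, "The hidden cost of approximation in online mirror descent," arXiv:2511.22283, 2025.

[15] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Math. Program.*, vol. 56, pp. 301–319, 1992.

[16] T. Tsuchiya, "Global convergence of the affine scaling methods for degenerate linear programming problems," *Math. Program.*, vol. 52, pp. 377–404, 1991.
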